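# THE SAMPLE COMPLEXITY OF DIFFERENCE-SEEKING GENERATION–UNSEEN DATA WITHOUT MODEL ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unseen data can often be specified as the difference $p_t\propto p_{\bar d}-\alpha p_d$ of two distributions that are easy to sample. The difference-seeking GAN of Sung et al. (2020) recovers this difference in the limit of unlimited data and capacity. We determine how many samples are needed before generated data can stand in for real unseen data. The judge is an arbitrary given discriminator that inspects $m$ generated samples and holds $m$ real unseen samples for comparison. We prove that $\tilde O\big(m^2/((1-\alpha)^2\epsilon^2)\big)$ samples of $p_{\bar d}$ and $p_d$ suffice to reduce its advantage to $\epsilon$. Nothing is assumed about dimension, smoothness, or a model class, and the bound is optimal up to logarithmic factors when $\alpha$ is bounded away from zero. When the difference has a negative part, we determine the error that no amount of data removes. We also show that polynomially many samples still suffice to imitate some distribution lying under the positive part. The main tool is a pinning lemma for noisy observations.

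## 1 INTRODUCTION

Several learning methods rely on samples from outside the training distribution. Complement samples improve semi-supervised classifiers (Dai et al., 2017), and artificial negatives make it possible to train novelty detectors (Yu et al., 2017). Sung et al. (2020) unified these constructions in the difference-seeking generative adversarial network (DSGAN). Given the seen distribution $p_d$ and a designed distribution $p_{\bar d}$, its target $p_t$ solves

$$(1-\alpha)p_t+\alpha p_d=p_{\bar d}.\tag{1}$$

They identify the optimum of the population objective when (1) has a solution. They also give a condition, which covers cases where it has none, under which the optimum avoids the support of $p_d$.

The applications need more than this. A generator trained on finitely many samples must produce a batch that serves the downstream method as real unseen data would. For ordinary generation, resampling the training set achieves this when the batch is small. For a difference, nobody knows which training points to resample. Nor can we aim for closeness in total variation: we show that even one such sample requires data proportional to the size of the domain.

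We therefore measure success through the downstream method itself, and place no restriction on that method. Our contributions are as follows.

(1) We determine the sample complexity of difference-seeking generation up to logarithmic factors. It is quadratic in the batch size and does not depend on the data space (Theorems 1 and 2). The same bounds give the effect of a violation of (1).

(2) We prove a finite-sample counterpart of the DSGAN support theorem for every pair of distributions (Theorem 3).

(3) We show that observing up to $N$ coordinates of a random binary vector through noise makes $o(\sqrt N/\log N)$ other coordinates nearly independent (Theorem 4). This matches the classical bound for exact observations up to one logarithm.

The results concern samples. Our generator is not computationally efficient, and we report no experiments.

## 2 PROPOSED METHOD

### 2.1 FORMULATION

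Let $p_d$ and $p_{\bar d}$ be distributions on a measurable space $\mathcal X$, and let $\alpha\in(0,1)$ be known. Split $\nu=p_{\bar d}-\alpha p_d$ into its positive and negative parts, $\nu=\nu_+-\nu_-$. The *deficit* and the *target* are

$$\eta=\nu_-(\mathcal X),\qquad p_t=\frac{\nu_+}{1-\alpha+\eta}.$$

Equation (1) holds exactly when $\eta=0$.

Call a distribution $q$ *admissible* if $(1-\alpha)q\le\nu_+$. The target is admissible, and it is the only admissible distribution when $\eta=0$. Theorem 1 of Sung et al. assumes that $\alpha p_d\ge p_{\bar d}$ on $\mathrm{Supp}(p_d)$. Under that assumption, every admissible distribution is carried by $\mathrm{Supp}(p_{\bar d})\setminus\mathrm{Supp}(p_d)$.

A *learner* receives $n$ independent samples from each of $p_{\bar d}$ and $p_d$. It returns a distribution $p_g$, possibly using randomness. An *$m$-discriminator* is any measurable function $D:\mathcal X^m\times\mathcal X^m\times\mathcal X^m\to[0,1]$. Its score on a distribution $q$ is

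$$V_D(q)=\mathbb E\,D(S,R,Z),\qquad S\sim p_d^{\otimes m},\quad R\sim p_t^{\otimes m},\quad Z\sim q^{\otimes m}.$$

The seen batch $S$, the real unseen batch $R$, and the challenge batch $Z$ are drawn afresh and independently. The *advantage* of $D$ is

$$\mathrm{Adv}_D=\big|\mathbb E\,V_D(p_g)-V_D(p_t)\big|,$$

where the expectation is over training. The learner knows the finite family $\mathcal D$ of discriminators that it must face.

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. Logarithms and entropies are natural, $\tilde O$ hides logarithmic factors, and $[N]=\{1,\dots,N\}$.

### 2.2 CASE STUDY ON VARIOUS DISCRIMINATORS

**Single samples.** If $D$ depends on one challenge point only and (1) holds, its score on $p_t$ is a linear combination of two observable means. This is the case covered by the usual unbiased loss corrections.

**Rare modes.** A batch of size $m$ reveals a mode of mass $1/m$. Finding that mode on top of the background $\alpha p_d$ takes about $m^2/(1-\alpha)^2$ samples. Our results say that nothing is substantially harder.

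**Model comparison.** A discriminator may fit any model to $R$, fit it again to $Z$, and compare the results. It then learns from real unseen data what to look for in $Z$, while the learner has no sample identified as unseen. This is the difficult case.

### 2.3 DESIGNING $p_g$

Put $N=\lfloor n/3\rfloor$ and $\beta=(1-\alpha)/(1+\alpha)$.

**Step 1.** Form $2N$ signed points. With probability $1/(1+\alpha)$, let $x_a$ be an unused sample of $p_{\bar d}$ and set $y_a=1$. Otherwise, let $x_a$ be an unused sample of $p_d$ and set $y_a=-1$.

**Step 2.** Split $N$ further samples of $p_d$ into $\lfloor N/m\rfloor$ batches. For $D\in\mathcal D$ and index tuples $r,z\in[2N]^m$, let $h_D(r,z)$ be the average of $D(S,x_r,x_z)$ over these batches $S$.

**Step 3.** Solve a zero-sum game determined by the tables $h_D$ (Appendix B). The solution is a randomized rule that turns the signs $y$ into a probability vector $g$ on $[2N]$.

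**Step 4.** Return $p_g=\sum_a g_a\delta_{x_a}$.

The game rests on another description of Step 1. Give each point a hidden *type* $u_a\in\{1,0,-1\}$, and let the laws of $x_a$ on these three events be the measures

$$\frac{\nu_+}{1+\alpha},\qquad\frac{2\min(p_{\bar d},\alpha p_d)}{1+\alpha},\qquad\frac{\nu_-}{1+\alpha}.$$

Given $(x_a,u_a)$, draw $y_a\in\{\pm1\}$ with mean $u_a$. This reproduces the law of $(x_a,y_a)$. Points of type 1 have law $p_t$, and

$$\mathbb E\,u_a=\beta,\qquad \Pr(u_a=1)\ge\beta,\qquad \Pr(u_a=-1)\le\eta.$$

In the game, an adversary picks the types and the discriminator. Against any prior on these choices, the following reply is good enough. Read a random number of signs, let $c_a$ be the positive part of the posterior mean of $u_a$, and weight each held-out positive point by $2c_a/(1+c_a)$. This is a Bayesian estimate of the ideal acceptance probability $(1-\alpha p_d/p_{\bar d})_+$.

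## 3 THEORETICAL RESULTS

**Theorem 1.** *For all $m\ge1$, $n\ge2$, and every finite family $\mathcal D$ of $m$-discriminators, there is a learner such that, for all $p_d,p_{\bar d}$ and all $D\in\mathcal D$,*

$$\mathrm{Adv}_D\le C\,\frac{m+\log n}{1-\alpha}\left(\frac{\log n+\sqrt{\log|\mathcal D|}}{\sqrt n}+\eta\right).$$

*The learner does not know $\eta$, and $p_g$ is a reweighting of its samples from $p_{\bar d}$.*

*Proof.* This is proved in Appendix B. □

**Theorem 2.** *For all integers $m,n,\ell\ge1$ and every $\eta\ge0$, there are a finite space $\mathcal X$ and a family $\mathcal D$ of at most $2^\ell$ $m$-discriminators with the following property. For every learner, some pair $p_d,p_{\bar d}$ with deficit at most $\eta$ satisfies*

$$\max_{D\in\mathcal D}\mathrm{Adv}_D\ge c\,\alpha\min\left\{1,\ \frac{m}{1-\alpha}\left(\sqrt{\frac{\ell}{n}}+\eta\right)\right\}.$$

*Proof.* This is proved in Appendix C. □

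For $\alpha$ bounded away from zero, the two bounds agree within a factor $O(\log^2n)$, jointly in all parameters. For fixed $\alpha$ and $\eta=0$, one learner fools all discriminators with descriptions of at most $\log^2n$ bits, whatever their running time, provided that $m=o(\sqrt n/\log n)$. At $m=\sqrt n$, one discriminator has constant advantage against every learner on some pair. Some restriction on $\mathcal D$ is necessary, since the first term of Theorem 2 is attained on a space of $\ell+1$ points.

Theorem 2 also shows that $p_t$ cannot be imitated in general once $\eta$ is of order $(1-\alpha)/m$. The DSGAN support theorem asks for less, namely that the output lie in the correct region. That goal remains attainable for every deficit.

**Theorem 3.** *For all $m\ge1$, $n\ge2$, and every finite family $\mathcal D$ of $m$-discriminators, there is a learner with the following property. For all $p_d,p_{\bar d}$ and each $D\in\mathcal D$, some admissible $q$ satisfies*

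$$\big|\mathbb E\,V_D(p_g)-V_D(q)\big|\le\frac{C\,m\sqrt{\log(2|\mathcal D|)}}{(1-\alpha)\,n^{1/6}}.$$

*Proof.* This is proved in Appendix D. □

Thus the generator nearly passes every test in $\mathcal D$ that all admissible distributions pass. We do not claim that the exponent $1/6$ is optimal.

Theorem 1 rests on the following statement about noisy observations. Let $u\in\{-1,0,1\}^{2N}$ and a finite-valued variable $J$ have an arbitrary joint law, with $N\ge2$. Given $(u,J)$, let $y_a\in\{\pm1\}$ be independent with means $u_a$. Independently, let $\sigma$ be a uniform permutation of $[2N]$ and let $\tau$ be uniform on $\{0,\dots,N-1\}$. Write $U_j=u_{\sigma(j)}$ and $Y_j=y_{\sigma(j)}$, and let $\mathcal F_s$ be generated by $\sigma,Y_1,\dots,Y_s$. Conditioning on $\mathcal F_\tau$ includes conditioning on $\tau$. Put

$$c_j=\big(\mathbb E[U_j\mid\mathcal F_\tau]\big)_+,\qquad\bar\eta=\Pr(U_1=-1).$$

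**Theorem 4 (noisy pinning).** *For every set $K\subseteq\{N+1,\dots,2N\}$ of size $k$,*

$$\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(U_K\mid\mathcal F_\tau,J),\ \bigotimes_{j\in K}\mathrm{Ber}(c_j)\Big)\le Ck\left(\frac{\log N+\sqrt{H(J)}}{\sqrt N}+\bar\eta\right).$$

*Proof.* This is proved in Appendix A. □

The difficulty lies with coordinates that are already nearly determined. A noisy observation detects additive changes in a posterior probability, whereas independence requires control of relative changes. We reveal the most nearly determined coordinates first. A coordinate of variance about $\lambda$ is then conditioned on total entropy only about $k\lambda\log(1/\lambda)$, and the factor $\lambda$ cancels.

## 4 APPLICATIONS

We assume (1) in this section. Theorem 3 gives versions of Sections 4.1 and 4.2 for arbitrary deficit, with an admissible distribution supplying the real training batch and with a larger polynomial sample size.

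### 4.1 SEMI-SUPERVISED LEARNING

Consider any procedure that trains a classifier from $m-1$ seen points, a few of them labeled, and $m$ complement samples. Suppose that the true labeling belongs to a finite class $\mathcal L$. For $f\in\mathcal L$, let $D_f$ label the required points of $S$ by $f$, run the procedure with complement batch $Z$, and report the error on the last point of $S$.

Apply Theorem 1 to this family. With $\tilde O\big(m^2\log(2|\mathcal L|)/((1-\alpha)^2\epsilon^2)\big)$ unlabeled samples, the expected test error with generated complements is within $\epsilon$ of that with real complements, for every $f\in\mathcal L$. The generator uses no labels.

### 4.2 NOVELTY DETECTION

Consider any procedure that trains a detector from seen and unseen examples. Let $D$ train it on $Z$ and all but one point of $S$. It then reports a loss in $[0,1]$ on the remaining seen point and one real unseen point from $R$. The AUC is the expectation of such a score.

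By Theorem 1, training on generated negatives gives the same expected performance on real data as training on real negatives, up to $\epsilon$. This takes $\tilde O\big(m^2/((1-\alpha)^2\epsilon^2)\big)$ samples, regardless of the architecture or optimizer of the detector.

### 4.3 ESTIMATION AND GUARANTEES FOR A SINGLE RUN

**Corollary 1.** *Let $\theta$ map a class $\mathcal P$ of distributions into a space with a measurable metric $\rho$. Suppose that an estimator $A$ using $m$ samples of $p$ is within distance $r$ of $\theta(p)$ with probability at least $1-\delta$, for all $p\in\mathcal P$. Then there is a learner with $n=\tilde O\big(m^2/((1-\alpha)^2\delta^2)\big)$ such that, for every $p_t\in\mathcal P$ and every $p_d$, running $A$ on generated samples gives error at most $3r$ with probability at least $1-4\delta$.*

*Proof.* Let $D$ indicate that $\rho(A(R),A(Z))\le2r$. Its score on $p_t$ is at least $1-2\delta$, so Theorem 1 makes its score on generated data at least $1-3\delta$. Moreover, $A(R)$ is within $r$ of $\theta(p_t)$ except with probability $\delta$. □

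**Corollary 2.** *With $n=\tilde O\big(m^2\log^2(2|\mathcal D|)/((1-\alpha)^2\epsilon^4\delta^2)\big)$, a learner achieves $\max_{D\in\mathcal D}|V_D(p_g)-V_D(p_t)|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Let $L=\lceil8\epsilon^{-2}\log(8|\mathcal D|/\delta)\rceil$. Define a $2Lm$-discriminator $D^*$ as follows. For each $D$, it averages $D(S,R,Z)-D(S,R,R')$ over $L$ disjoint groups of batches, where $R$ and $R'$ are real. It accepts if some average exceeds $\epsilon/2$ in absolute value.

By Hoeffding's inequality, $V_{D^*}(p_t)\le\delta/4$, while $V_{D^*}(q)\ge1/2$ for every $q$ that violates the conclusion. Apply Theorem 1 to $D^*$ with advantage $\delta/4$. □

## 5 RELATED WORKS

**Differences of distributions.** Linear corrections recover averages under $p_t$. They underlie statistical-query simulation (Kearns, 1998), learning with noisy labels (Natarajan et al., 2013), and decontamination (Blanchard et al., 2010; Katz-Samuels et al., 2019). Aliakbarpour et al. (2019) study specific tests for discrete mixtures, and Black & Ye (2025) study testing when the origin of a point can be queried. Ben-David et al. (2023) show that learnable classes remain learnable under additive contamination. These results restrict the statistic or the class, or use extra access to the data. To our knowledge, no earlier result gives a dimension-free generator for a difference against arbitrary batch discriminators.

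**Generation and resampling.** Arora et al. (2017) give generalization bounds against restricted discriminators. Batch discriminators appear in Lin et al. (2018) and in sample amplification (Axelrod et al., 2020). In these works, the generator is trained on the target itself. Signed samples are converted to positive weights in particle physics (Andersen et al., 2020; Doherty et al., 2026). Our Bayesian reply resembles those methods and discriminator rejection sampling (Azadi et al., 2019).

**Pinning and minimax arguments.** The pinning lemma for exact observations is due to Montanari (2008) and Raghavendra & Tan (2012); see Jain et al. (2019) for its form for $k$-tuples. For Gaussian observations, Eldan (2020) and El Alaoui & Montanari (2021) bound the posterior covariance. Barbier & Panchenko (2022) obtain asymptotic independence of fixed-size tuples from designed side observations. Theorem 4 uses the noise already present in the data and reaches tuples of size nearly $\sqrt N$. Obtaining indistinguishability from the minimax theorem follows the dense model theorem of Reingold et al. (2008). Lemma 4, used only for Theorem 3, is a version of the subtractive case of Blanc & Valiant (2025), and the idea of proving it by pinning is theirs.

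## 6 CONCLUSIONS

For any specified downstream use, $m$ unseen samples can be replaced by the output of a generator trained on about $m^2$ samples of the two distributions in (1). No smaller power suffices in the worst case. When (1) fails badly, the normalized positive part cannot be imitated in general, but some admissible distribution can.

A general efficient version is unlikely. Let $p_d$ be uniform on a Boolean cube and let $p_t$ be uniform on the graph of a hidden parity. Fooling the test that $R$ and $Z$ span the same subspace would then solve learning parity with noise. Efficient versions for structured discriminators, the logarithms in Theorem 1, and the exponent in Theorem 3 remain open.

## APPENDIX

## A PROOF OF THEOREM 4

Write $W_j=\mathbf 1\{U_j=1\}$. We begin with two lemmas. The first says that side information can move a posterior mean only if it is informative about the next sign.

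**Lemma 1.** *Fix $s<N<i$. Let $G$ be a function of $J$, $(\sigma(j),Y_j)_{j\le s}$, and $(\sigma(j),U_j)_{j>N,\,j\ne i}$. Put $\Delta_s(G)=\mathbb E[U_i\mid\mathcal F_s,G]-\mathbb E[U_i\mid\mathcal F_s]$. Then*

$$\mathbb E\,\Delta_s(G)^2\le2I(Y_{s+1};G\mid\mathcal F_s).$$

*If $G$ depends only on $J$ and $(U_j)_{j>N,\,j\ne i}$, then $\mathbb E|\Delta_\tau(G)|\le\sqrt{2H(G)/N}$.*

*Proof.* Exchanging $\sigma(i)$ and $\sigma(s+1)$ preserves the law of $(\sigma,u,J,y)$. It changes neither $G$ nor the sigma-field $\mathcal F_s$. We may therefore replace $U_i$ by $U_{s+1}$.

Given $(\sigma,u,J,Y_1,\dots,Y_s)$, the sign $Y_{s+1}$ has mean $U_{s+1}$. We may therefore replace $U_{s+1}$ by $Y_{s+1}$, and Pinsker's inequality gives the first claim. The second follows from Cauchy–Schwarz and $\sum_sI(Y_{s+1};G\mid\mathcal F_s)\le H(G)$. □

**Lemma 2.** *Let $P$ be a law on $\{0,1\}^k$, let $p_i$ be the conditional probability that bit $i$ equals one given the earlier bits, and let $Q=\bigotimes_i\mathrm{Ber}(q_i)$. Suppose that $p_i-q_i=a_i+e_i$, where $a_i$ and $e_i$ are functions of the earlier bits. Then, with $0/0=0$,*

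$$\mathrm{TV}(P,Q)\le\Big(2\,\mathbb E_P\sum_i\frac{a_i^2}{q_i(1-q_i)}\Big)^{1/2}+2\,\mathbb E_P\sum_i|e_i|.$$

*Proof.* Let $Q'$ use the probability $q_i$ at steps where $|a_i|>|e_i|$, and $p_i$ at the other steps. Let $Q''$ do the opposite. On the support of $P$ we have $Q/P=(Q'/P)(Q''/P)$. Since $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,

$$\mathrm{TV}(P,Q)\le\mathrm{TV}(P,Q')+\mathrm{TV}(P,Q'').$$

The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(P\|Q')\le4\,\mathbb E_P\sum_i a_i^2/(q_i(1-q_i))$, so Pinsker's inequality bounds the first term. At every step, the conditional probabilities of $P$ and $Q''$ differ by at most $2|e_i|$. Changing one step at a time bounds the second term. □

*Proof of Theorem 4.* Suppose first that $J$ is constant. For $j\in K$, put

$$\mu_j^s=\Pr(W_j=1\mid\mathcal F_s),\qquad v_j^s=\min(\mu_j^s,1-\mu_j^s),\qquad\underline v_j^s=\min_{s'\le s}v_j^{s'}.$$

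These are functions of $\sigma(j)$ and $(\sigma(l),Y_l)_{l\le s}$. Let $\phi$ be the binary entropy function and let $L=\lceil\log_2N\rceil$.

**An entropy bound at each scale.** Fix $i\in K$ and $\lambda\in\{2^{-1},\dots,2^{-L}\}$. Define

$$A_s=\{j\in K\setminus\{i\}:\underline v_j^s\le\lambda\},\qquad G_s=(W_j)_{j\in A_s}.$$

The sets $A_s$ are $\mathcal F_s$-measurable and increasing. When an index enters $A_s$, its bit has conditional entropy at most $\phi(\lambda)$. Hence $H(G_0\mid\mathcal F_0)\le\phi(\lambda)\,\mathbb E|A_0|$, and

$$H(G_{s+1}\mid\mathcal F_{s+1})\le H(G_s\mid\mathcal F_s)-I(Y_{s+1};G_s\mid\mathcal F_s)+\phi(\lambda)\,\mathbb E|A_{s+1}\setminus A_s|.$$

Summing gives $\sum_{s<N}I(Y_{s+1};G_s\mid\mathcal F_s)\le k\phi(\lambda)$. Lemma 1 applies to each $G_s$, so

$$\mathbb E\,\Delta_\tau(G_\tau)^2\le\frac{2k\phi(\lambda)}{N}.\tag{2}$$

**Revealing the bits in order.** Condition on $\mathcal F_\tau$ and order $K$ by increasing $\underline v_j^\tau$, breaking ties by index. We apply Lemma 2 to $W_K$ in this order, with $q_i=\mu_i^\tau$. There are two cases for each $i$.

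Suppose that $\underline v_i^\tau\in(\lambda/2,\lambda]$ for one of the scales $\lambda$. Use $W_i=U_i+\mathbf 1\{U_i=-1\}$. Let $a_i$ and $e_i$ be the changes in the conditional means of these two summands caused by revealing the earlier bits. All earlier indices belong to the set $A_\tau$ defined for $i$ and $\lambda$, and $q_i(1-q_i)\ge\lambda/4$. Jensen's inequality therefore gives

$$\mathbb E\Big[\frac{a_i^2}{q_i(1-q_i)}\,\Big|\,\mathcal F_\tau\Big]\le\frac4\lambda\,\mathbb E\big[\Delta_\tau(G_\tau)^2\mid\mathcal F_\tau\big],\qquad\mathbb E\big[|e_i|\mid\mathcal F_\tau\big]\le2\Pr(U_i=-1\mid\mathcal F_\tau).$$

Otherwise, $\underline v_i^\tau\le2^{-L-1}$. Set $a_i=0$ and $e_i=p_i-q_i$, so that $\mathbb E[|e_i|\mid\mathcal F_\tau]\le2v_i^\tau$. The process $v_i^s$ is a supermartingale, since it is a concave function of a martingale. Conditioning at the first time it is at most $2^{-L-1}$ gives

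$$\mathbb E\big[v_i^\tau\,\mathbf 1\{\underline v_i^\tau\le2^{-L-1}\}\big]\le2^{-L-1}\le\frac1{2N}.$$

Now sum over $i$ and over all scales. By (2) and $\phi(\lambda)\le\lambda\log(e/\lambda)$,

$$\mathbb E\sum_i\frac{a_i^2}{q_i(1-q_i)}\le\frac{8k^2}{N}\sum_{l=1}^L(1+l\log2)\le\frac{16k^2L^2}{N},\qquad\mathbb E\sum_i|e_i|\le k\Big(2\bar\eta+\frac1N\Big).$$

By Lemma 2 and Jensen's inequality, the expected distance between $\mathrm{Law}(W_K\mid\mathcal F_\tau)$ and $\bigotimes_j\mathrm{Ber}(\mu_j^\tau)$ is at most $Ck(L/\sqrt N+\bar\eta)$. Replacing $W_K$ by $U_K$ costs at most $k\bar\eta$. Replacing $\mu_j^\tau$ by $c_j$ costs at most another $k\bar\eta$, because $0\le\mu_j^\tau-c_j\le\Pr(U_j=-1\mid\mathcal F_\tau)$.

**General $J$.** Apply this result conditionally on each value of $J$ and average, noting that the bound is affine in $\bar\eta$. We obtain a product law with parameters $(\mathbb E[U_j\mid\mathcal F_\tau,J])_+$. By Lemma 1 with $G=J$, replacing these by $c_j$ costs at most $k\sqrt{2H(J)/N}$. □

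## B PROOF OF THEOREM 1

The proof has two parts. We first solve a game on the indices of the sample, and then pass from the sample to the population.

Put $k=\lceil(4m+16\log N)/\beta\rceil$. Since $\beta\ge(1-\alpha)/2$, we may assume that $N$ is large and $k\le\sqrt N$; otherwise the claimed bound exceeds one. Let $\mathcal H$ be the family of tables $h_D$ and $1-h_D$, for $D\in\mathcal D$.

When an argument of $h\in\mathcal H$ is a probability vector, we average over $m$ independent indices drawn from it. A set stands for its uniform distribution, and the empty set stands for the uniform distribution on $[2N]$.

### B.1 THE GAME

A *rule* maps $(\sigma,y)$ to a probability vector $g$ on $[2N]$, where $\sigma$ is a uniform permutation drawn by the learner. A *mixed rule* is a finitely supported distribution on rules.

We use the minimax theorem in the following form. Suppose that an adversary has finitely many pure strategies, and that against each prior on them some mixed rule has expected loss at most zero. Then some mixed rule has loss below $1/N$ against every pure strategy. Otherwise, separating the convex set of loss vectors from the open orthant below $1/N$ would give a prior that contradicts the assumption.

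Our losses are continuous in the tables and in the weights. The mixed rule can therefore be taken to have rational entries. Choosing the first suitable one in a fixed enumeration makes it a measurable function of the tables.

In this appendix, rules must be supported on $\{a:y_a=1\}$ whenever that set is nonempty. If it is empty, the learner returns a point mass at one of its samples from $p_{\bar d}$. Put $\Lambda=\{\sigma(j):j>N,\ U_j=1\}$, and let $\eta(u)$ be the fraction of entries of $u$ equal to $-1$.

**Proposition 1.** *There is a mixed rule such that, for every $h\in\mathcal H$ and every $u$ with at least $\beta N$ ones,*

$$\mathbb E\big[h(\Lambda,g)-h(\Lambda,\Lambda)\big]\le Ck\left(\frac{\log N+\sqrt{\log|\mathcal H|}}{\sqrt N}+\eta(u)\right).\tag{3}$$

*The expectation is over $\sigma$, the signs given $u$, and the choice of rule.*

*Proof.* Take the left side of (3) minus the right side as the loss. It suffices to prove (3) on average over an arbitrary prior on $(u,J)$, where $J$ indexes the table $h_J$.

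Draw $\tau$, compute the $c_j$ of Theorem 4 under this prior, and let $g$ be proportional to the weights

$$\omega_{\sigma(j)}=\mathbf 1\{j>N,\ Y_j=1\}\,\frac{2c_j}{1+c_j}.$$

If all weights vanish, choose any permitted $g$.

Take disjoint blocks $K_1,K_2\subseteq\{N+1,\dots,2N\}$ of size $k$, and let $\varepsilon$ be the bound of Theorem 4 for their union. For $j\in K_2$, draw $B_j\sim\mathrm{Ber}(\omega_{\sigma(j)})$ independently.

Given $(\mathcal F_\tau,J)$, the bits $B_j$ arise from the types $U_j$ through independent channels. Each channel maps $\mathrm{Ber}(c_j)$ to itself, because that input gives $\Pr(Y_j=1)=(1+c_j)/2$. The map $U_j\mapsto W_j$ also preserves $\mathrm{Ber}(c_j)$. Theorem 4 and the triangle inequality give

$$\mathrm{TV}\big((\sigma,J,W_{K_1},W_{K_2}),\ (\sigma,J,W_{K_1},B_{K_2})\big)\le2\varepsilon.\tag{4}$$

In either experiment of (4), select the indices $\sigma(j)$ of the first $m$ ones in each block, and evaluate $h_J$ on the resulting pair of tuples. If a block has fewer than $m$ ones, declare failure and use the value zero.

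Given $u$, the number of ones of $W$ in a block is hypergeometric with mean at least $2m+8\log N$. The Chernoff bound, which also holds without replacement (Hoeffding, 1963), bounds the failure probability of the first experiment by $2/N$. By (4), that of the second is at most $2/N+2\varepsilon$.

Now condition on $u,J,y,\tau$ and $\sigma(1),\dots,\sigma(N)$. This fixes $\Lambda$ and $\omega$, and the indices in the blocks form a sample of size $2k$ without replacement from the remaining $N$. Sampling with replacement changes their law by at most $2k^2/N$ in total variation.

With replacement, and with each block continued until it contains $m$ ones, the selection is rejection sampling. Its expected values in the two experiments are exactly $h_J(\Lambda,\Lambda)$ and $h_J(\Lambda,g)$. The continuation matters only on failure, and failure is certain if the relevant weights all vanish. Collecting the errors gives

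$$\mathbb E\big[h_J(\Lambda,g)-h_J(\Lambda,\Lambda)\big]\le4\varepsilon+\frac{4+8k^2}{N}.$$

Finally, $H(J)\le\log|\mathcal H|$, $\bar\eta=\mathbb E\,\eta(u)$, and $k\le\sqrt N$. □

### B.2 FROM THE SAMPLE TO THE POPULATION

Write $F_D(Z)=\mathbb E_{S,R}\,D(S,R,Z)$, with $S$ and $R$ as in Section 2.1.

**Lemma 3.** *Condition on $u$ and $\sigma$, and fix a set $\Lambda'$ of $M$ indices of type 1, where $1\le M\le N$. Then*

$$\mathbb E\max_{D\in\mathcal D,\ z\in[2N]^m}\big|h_D(\Lambda',z)-F_D(x_z)\big|\le Cm\sqrt{\frac{\log(2N|\mathcal D|)}{M}}.$$

*Proof.* We may assume that $m\le\sqrt M/4$. We use the following fact from Hoeffding (1963, Section 5). The average of a $[0,1]$-valued function over all $m$-tuples of distinct members of an i.i.d. sample of size $M'$ is sub-Gaussian about its mean, with variance proxy $1/(4\lfloor M'/m\rfloor)$.

Fix $D$ and $z$. Replacing the average over the seen batches by an expectation causes a centered sub-Gaussian error with proxy $1/(4\lfloor N/m\rfloor)$. Next, require the reference indices to be distinct and outside $z$. This changes the value by at most $2m^2/M$.

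Given $x_z$, the remaining expression is an average of the above kind over at least $M-m$ independent samples of $p_t$, and its mean is $F_D(x_z)$. Both variance proxies are at most $Cm/M$. The sub-Gaussian maximal inequality over the $|\mathcal D|(2N)^m$ choices finishes the proof. □

*Proof of Theorem 1.* Use the mixed rule of Proposition 1 in Step 3. Given the points, the seen batches, and the types, the tables are fixed and the signs are independent with means $u_a$. Thus (3) applies conditionally, to both $h_D$ and $1-h_D$.

Except with probability $2e^{-\beta N/8}\le16/(\beta N)$, the vector $u$ has at least $\beta N$ ones and $|\Lambda|\ge\beta N/2$. Since $\mathbb E\,\eta(u)\le\eta$, Proposition 1 shows that $|\mathbb E\,h_D(\Lambda,g)-\mathbb E\,h_D(\Lambda,\Lambda)|$ obeys the bound in the theorem.

Lemma 3 is uniform in $z$, so it can be averaged over any data-dependent distribution of $z$. It lets us replace $h_D(\Lambda,g)$ by $V_D(p_g)$, and $h_D(\Lambda,\Lambda)$ by the average of $F_D(x_z)$ over $z\in\Lambda^m$. The expected cost is at most $Cm\sqrt{\log(2N|\mathcal D|)/(\beta N)}$.

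Given $u$ and $\sigma$, the last average has mean within $m^2/|\Lambda|$ of $V_D(p_t)$, because $x_z\sim p_t^{\otimes m}$ whenever $z$ has distinct entries. All these errors are within the stated bound. □

## C PROOF OF THEOREM 2

We give one construction for each of the two terms. The theorem follows by using the construction for the larger term.

**The sampling term.** Let $\mathcal X=\{0,1,\dots,\ell\}$, with $p_d(0)=1/2$ and $p_d(j)=1/(2\ell)$ for $j\ge1$. Put

$$b=\frac{\alpha}{2\ell},\qquad\gamma=\min\Big\{\frac{1-\alpha}{3m},\sqrt{\frac\ell n}\Big\},\qquad\zeta=\frac{m\alpha\gamma}{2(1-\alpha)}\le\frac16.$$

For $\theta\in\{0,1,2\}^\ell$, let $p_{\bar d}=P_\theta$, where $P_\theta(j)=b(1+\gamma)^{\theta_j}$ for $j\ge1$ and the remaining mass is at 0.

Solving (1) shows that $m\,p_t(j)$ equals $0$, $\zeta/\ell$, or $(2+\gamma)\zeta/\ell$, according as $\theta_j$ is 0, 1, or 2. These masses $p_t(j)$ sum to at most $1/(2m)$. Hence the deficit is zero and $P_\theta(0)\ge1/2$.

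For $A\subseteq[\ell]$, let $D_A$ indicate that the challenge has a nonzero entry and that the first such entry lies in $A$. In a real batch, the first nonzero entry equals $j$ with probability between $m\,p_t(j)/2$ and $m\,p_t(j)$. Let $\pi_j(\theta)$ be the corresponding probability for a generated batch, averaged over training. For uniform $\theta$, put $\Gamma_l=\mathbb E\sum_{j:\theta_j=l}\pi_j(\theta)$. If every advantage is at most $\epsilon$, then taking $A=\{j:\theta_j=l\}$ gives

$$\Gamma_0\le\epsilon,\qquad\Gamma_1\ge\zeta/6-\epsilon,\qquad\Gamma_2\le\zeta+\epsilon.\tag{5}$$

Fix $j$ and all other coordinates of $\theta$. Write $P_l$ and $\pi_j^{(l)}$ for the quantities with $\theta_j=l$. At every nonzero point, $P_1^2=P_0P_2$. At zero,

$$P_1(0)^2-P_0(0)P_2(0)=b\gamma^2\big(P_0(0)+b\big)\le4b\gamma^2P_0(0)P_2(0).$$

Since $(1+4b\gamma^2)^{n/2}\le e$, we have $P_1^{\otimes n}\le e\sqrt{P_0^{\otimes n}P_2^{\otimes n}}$ pointwise.

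Each $\pi_j^{(l)}$ is the integral of the same nonnegative function against $P_l^{\otimes n}$. Cauchy–Schwarz therefore gives $\pi_j^{(1)}\le e\sqrt{\pi_j^{(0)}\pi_j^{(2)}}$. Averaging over the other coordinates, summing over $j$, and applying Cauchy–Schwarz again gives $\Gamma_1^2\le e^2\Gamma_0\Gamma_2$.

This contradicts (5) if $\epsilon\le\zeta/400$. Some advantage therefore exceeds

$$\frac{\zeta}{400}=\frac{\alpha}{800}\min\Big\{\frac13,\ \frac{m}{1-\alpha}\sqrt{\frac\ell n}\Big\}.$$

**The deficit term.** Assume that $\eta>0$, and put $\xi=\min\{\eta,\alpha(1-\alpha)/(4m)\}$. Let $\mathcal X=\{0\}\cup[2M]$. Let $p_{\bar d}$ spread mass $2\xi$ uniformly over $[2M]$. Let $p_d$ spread mass $2\xi/\alpha$ uniformly over either all of $[2M]$ or a uniformly random subset of size $M$. All remaining mass is at 0.

In the first case, the deficit is zero and $p_t=\delta_0$. In the second, the deficit is $\xi$, and $p_t$ has mass $\xi/(1-\alpha+\xi)$ away from zero. Let $D$ indicate that the challenge has a nonzero entry. Then $V_D(p_t)$ is zero in the first case and at least $m\xi/(2(1-\alpha))$ in the second.

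The positions of the nonzero samples of $p_d$ have the same law in both cases. Given these positions and no repeated value, the values also have the same law. The two laws of the training data are thus within $n^2/M$ in total variation. For large $M$, some pair therefore has advantage at least

$$\frac{m\xi}{5(1-\alpha)}\ge\frac{\alpha}{20}\min\Big\{1,\frac{m\eta}{1-\alpha}\Big\}.\qquad\square$$

## D PROOF OF THEOREM 3

We first show that the learner can imitate a large subset of the points of type 1. We then replace that subset by an admissible distribution.

We use the rules and conventions of Appendix B, without the support restriction. We may assume that $N$ is large and $m\le N$. Put $T=\lfloor N^{2/3}\rfloor$, and take disjoint blocks $K_1,K_2\subseteq\{N+1,\dots,2N\}$ of size $T$. Define

$$\Lambda_l=\{\sigma(j):j\in K_l,\ U_j=1\},\qquad\mathcal A=\{A\subseteq\Lambda_2:|A|\ge\min(\beta T,|\Lambda_2|)\}.$$

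Let $\bar u$ be the average of the entries of $u$.

**Proposition 2.** *There is a mixed rule such that, for all $u$ and all $h\in\mathcal H$,*

$$\mathbb E\Big[h(\Lambda_1,g)-\max_{A\in\mathcal A}h(\Lambda_1,A)\Big]\le\frac{Cm}{\beta}\left(\sqrt{\frac{T+\log|\mathcal H|}{N}}+\frac1{\sqrt T}+(\beta-\bar u)_+\right).$$

*Proof.* As before, fix a prior on $(u,J)$. Draw independent bits $B_j\sim\mathrm{Ber}(c_j)$ for $j\in K_2$, and let $g$ be uniform on $B=\{\sigma(j):B_j=1\}$.

Given $(\mathcal F_\tau,J,W_{K_1})$, the first term on the left depends only on $B$, and the second only on $W_{K_2}$. We may therefore couple these two in any way that preserves their conditional laws.

For $j\in K_2$, let $G$ consist of $J$, $W_{K_1}$, and the bits of $W_{K_2}$ before $j$. Put

$$p_j=\Pr(W_j=1\mid\mathcal F_\tau,G)\ge\big(\mathbb E[U_j\mid\mathcal F_\tau,G]\big)_+.$$

Generate $B_j$ and $W_j$ in order, by comparing one fresh uniform variable with $c_j$ and with $p_j$. By Lemma 1,

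$$\mathbb E|B\setminus\Lambda_2|=\sum_{j\in K_2}\mathbb E(c_j-p_j)_+\le T\sqrt{2(H(J)+2T)/N}.$$

Given $\mathcal F_\tau$, the variance of $|B|$ is at most $T$. Given $u$, so is the variance of $\sum_{K_2}U_j$. Since $c_j\ge\mathbb E[U_j\mid\mathcal F_\tau]$, Jensen's inequality gives

$$\mathbb E(\beta T-|B|)_+\le\sqrt T+\mathbb E\Big(\beta T-\sum_{j\in K_2}U_j\Big)_+\le2\sqrt T+T\,\mathbb E(\beta-\bar u)_+.$$

Put $\Xi=|B\setminus\Lambda_2|+(\beta T-|B|)_++1$. Enlarge $B\cap\Lambda_2$ minimally to a set $A\in\mathcal A$, so that $|A\triangle B|\le2\Xi$. If $\Xi\le\beta T/2$, then $|B|\ge\beta T/2$, and the uniform laws on $A$ and $B$ are within $4\Xi/(\beta T)$ in total variation. Otherwise that bound is trivial. Thus

$$h_J(\Lambda_1,B)\le h_J(\Lambda_1,A)+\frac{4m\,\Xi}{\beta T}.$$

Take expectations and apply the minimax theorem. □

The next lemma is a version of a result of Blanc & Valiant (2025). We prove it in the form needed here.

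**Lemma 4.** *Let $X_1,\dots,X_M$ be i.i.d. with law $p$, and let $0<\kappa\le1$. Let $A\subseteq[M]$ be a random set, which may depend on the sample, with $|A|\ge\kappa M$. For measurable $F:\mathcal X^m\to[0,1]$ and $z$ uniform on $A^m$,*

$$\mathbb E\,F(X_z)\le\sup_{q:\ \kappa q\le p}\mathbb E_{q^{\otimes m}}F+\frac{Cm}{\kappa M^{1/4}},$$

*where $q$ ranges over probability distributions.*

*Proof.* We may assume that $m\le c\kappa M^{1/4}$. Put $b=\log(2/\kappa)\le1/\kappa$ and $s_0=\lceil\kappa\sqrt M\rceil$, so that $m\le s_0\le\kappa M/8$. Let $Z_1,Z_2,\dots$ list the points indexed by $A$ in random order. Replacing $X_z$ by $m$ consecutive entries of this list costs at most $m^2/(\kappa M)$.

For $s\le\kappa M/2$, follow $Z_1,\dots,Z_s$ by all the other $M-s$ sample points in random order. Given the sample and $A$, each permutation has probability at most $(2/\kappa)^s/M!$. The resulting sequence therefore has density at most $e^{sb}$ with respect to $p^{\otimes M}$.

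Given $Z_1,\dots,Z_s$, let $q_s$ be the law of $Z_{s+1}$, and let $r_s$ be the law of a uniformly chosen one of the other $M-s$ points. Put $d_s=\mathbb E\,\mathrm{KL}(q_s\|p)$. By exchangeability and convexity, $d_s$ is nondecreasing. The density bound and the chain rule give $\sum_{s<4s_0}d_s\le4s_0b$, so $d_{2s_0}\le2b$. Also,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{s+1},\dots,Z_{s+m}\mid Z_1,\dots,Z_s)\,\big\|\,q_s^{\otimes m}\big)=\sum_{j<m}(d_{s+j}-d_s).$$

By telescoping, the average of the right side over $s<s_0$ is at most $m^2b/s_0$. Fix an $s$ for which this bound holds. By Pinsker's inequality, replacing the batch by a draw from $q_s^{\otimes m}$ costs at most $m\sqrt{b/s_0}$.

It remains to enforce the constraint on $q$. The density bound and superadditivity of relative entropy give $\mathbb E\,\mathrm{KL}(r_s\|p)\le sb/(M-s)$. At least $\kappa M-s$ of the other points lie in $A$, so $r_s\ge(\kappa-s/M)q_s$. Hence

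$$\mathbb E\,(\kappa q_s-p)_+(\mathcal X)\le s_0/M+\sqrt{s_0b/M}.$$

Move the excess of $q_s$ over $p/\kappa$ to the region where $q_s$ lies below $p/\kappa$. There is enough room because $\kappa\le1$. This gives a distribution $q$ with $\kappa q\le p$ and $\mathrm{TV}(q,q_s)\le(\kappa q_s-p)_+(\mathcal X)/\kappa$. The change in the batch law is at most $m$ times this. Each of the three costs is at most $Cm/(\kappa M^{1/4})$. □

*Proof of Theorem 3.* Use the mixed rule of Proposition 2. Put $\kappa=(1-\alpha)/(1-\alpha+\eta)$. Then $q$ is admissible exactly when $\kappa q\le p_t$. Also, $\Pr(u_a=1)=\beta/\kappa$, so $\kappa\ge\beta$.

We have $\mathbb E(\beta-\bar u)_+\le N^{-1/2}$. Both $|\Lambda_1|$ and $|\Lambda_2|$ are at least $\beta T/(2\kappa)$, except with probability $2e^{-\beta T/8}$. Write $F_D(A)$ for the average of $F_D(x_z)$ over $z\in A^m$. Proposition 2 and Lemma 3, applied to $\Lambda_1$, give

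$$\mathbb E\,V_D(p_g)\le\mathbb E\max_{A\in\mathcal A}F_D(A)+\varepsilon,\qquad\varepsilon=\frac{Cm\sqrt{\log(2|\mathcal D|)}}{\beta N^{1/6}}.$$

Enlarge the maximizing set, if necessary, to size at least $\kappa|\Lambda_2|$. A set that needs enlarging already has at least $\beta T$ elements, and $\kappa|\Lambda_2|$ has mean $\beta T$ and variance at most $T$. The expected cost is therefore at most $m(\sqrt T+1)/(\beta T)$.

Given $u$ and $\sigma$, the points indexed by $\Lambda_2$ are i.i.d. with law $p_t$. Apply Lemma 4 with $M=|\Lambda_2|$, for which $\kappa M^{1/4}\ge\beta(T/2)^{1/4}$. Repeating the argument for $1-D$, we obtain

$$\inf_qV_D(q)-C\varepsilon\ \le\ \mathbb E\,V_D(p_g)\ \le\ \sup_qV_D(q)+C\varepsilon,$$

where $q$ ranges over the admissible distributions. These form a convex set, and $V_D$ is continuous along line segments, so its values on that set form an interval. One of them is within $2C\varepsilon$ of $\mathbb E\,V_D(p_g)$. □
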